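# Reading Ahead with a Fisher Mask: Tight One-Epoch Population Rates for Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

During the first epoch every mini-batch is new, so a convergence bound for sharpness-aware minimization (SAM) also holds for the population loss. FSAM (Zhong et al., 2022) restricts the SAM perturbation with a Fisher mask, and its convergence bound does not depend on that mask. However, *the mask is estimated on examples that the optimizer has not reached yet*. We determine what this costs for smooth nonconvex losses with bounded gradient norm, in unrestricted dimension.

With the step size and radius of the FSAM analysis, the worst-case mean squared population gradient over one shuffled epoch of $n$ examples is $\Theta(n^{-1/2}+\theta^2)$. Here $\theta$ is the total number of Fisher examples divided by $n$, capped at 1. Hence FSAM keeps the rate of SAM exactly when it draws $O(n^{3/4})$ Fisher examples. The lower bound needs only $O(n)$ parameters and persists for radii as small as $e^{-c\sqrt n}$.

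No other selection rule avoids this cost. A rule that ignores the shuffle and finds the top Fisher coordinates to accuracy $\alpha$, relative to the range of the scores, incurs $\Omega(n^{-1/2}+\alpha^{-4}n^{-2})$. The FSAM rule, applied once, attains this bound.

## 1 Introduction

Pretrained language models are often fine-tuned on far fewer examples than they have parameters. SAM (Foret et al., 2021) is a common defence against overfitting in this regime (Bahri et al., 2022). It evaluates each gradient at a perturbed copy of the weights.

Zhong et al. (2022) proposed FSAM, which perturbs only the parameters with the largest empirical Fisher information. Every $T_m$ steps, it draws $N$ examples from the training set and recomputes the mask. They prove a rate of $O(1/\sqrt{bT})$ for $T$ steps with batch size $b$, and their bound involves neither $N$ nor $T_m$.

The aim of FSAM is generalization, so one would like this rate to hold for the population loss. For dense SAM it does, throughout the first epoch, because each batch is independent of the current weights. For FSAM the weights depend on the mask, and the mask depends on future batches. This dependence enters only through a perturbation of vanishing radius, so it may look harmless. We therefore ask: *how much of the training set can the mask read before the rate is lost, and can a better mask get by with less?*

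We answer both questions up to constant factors, for one shuffled epoch on smooth losses with bounded gradient norm. Our hard tasks record the masks in a tiny displacement of the weights. A saddle then enlarges the record. When the recorded examples arrive, they hold the optimizer at a point that is not stationary for the population.

This gives two contributions.

1. We prove that the worst-case population rate of FSAM is $\Theta(n^{-1/2}+\theta^2)$, where $\theta=\min\{1,N\lceil T/T_m\rceil/n\}$. For fixed $N$, $b$ and $T_m$, this worst case does not tend to zero as $n$ grows.
2. We prove a matching lower bound for every accurate mask rule that ignores the shuffle. The best accuracy compatible with the rate of SAM is $\Theta(n^{-3/8})$, although $n$ examples suffice for accuracy $O(n^{-1/2})$.

## 2 Related Work

**SAM and sparse perturbations.** Convergence rates for masked SAM were given by Zhong et al. (2022) and Mi et al. (2022, 2023), and for adaptive SAM by Sun et al. (2023). They assume that each batch gradient is unbiased given the current weights. Our results do not contradict these theorems. They show how far the FSAM rate extends to the population loss.

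Si and Yun (2023) and Adly and Le (2026) proved error floors for SAM, which vanish with the radius. The floor found here does not depend on the radius over an exponentially wide range.

**Overfitting by gradient methods.** Amir et al. (2021) and Vansover-Hager et al. (2025) showed that reusing examples can destroy the guarantees of one-pass SGD on convex problems. Schliserman et al. (2025) proved generalization lower bounds for dense SAM. The idea of storing the sample in the iterate comes from this line of work. In our setting, no example enters more than one batch.

**Information in masks.** Kumar et al. (2024) showed that the information a pruning mask holds about the data acts like additional parameters. Fingerprinting arguments show that accurate outputs reveal their inputs (Dwork et al., 2015). Steinke and Ullman (2017) applied them to top-$k$ selection with a Beta prior. Attias et al. (2024) and Voitovych et al. (2025) counted the examples that an accurate convex learner reveals. Our Lemma 4 adapts these arguments, and we claim no novelty for its method.

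Our work differs from these in two ways. 1) *The channel*: information about future examples reaches the weights only through the mask of a vanishing perturbation. 2) *The conclusion*: we convert the number of revealed examples into a convergence rate, with a matching upper bound.

## 3 Methodology

We first describe one epoch of FSAM, then define general mask rules, and finally state the upper bound.

### 3.1 One Epoch of FSAM

**Preliminary.** A *task* is a distribution of losses $f_\xi:\mathbb R^d\to\mathbb R$, with population loss $f=\mathbb E f_\xi$. The training set $S=(\xi_1,\dots,\xi_n)$ is i.i.d. An independent uniform shuffle divides its indices into batches $B_0,\dots,B_{T-1}$ of size $b$, so $n=bT$. We write $f_B$ for the mean loss on a batch. Norms are Euclidean. We fix a sparse ratio $s\in(0,1)$ and put $k=\lceil(1-s)d\rceil$.

**The update.** Fix $\delta\in(0,1]$ and $\beta_2\in[0,1)$. Start from $w_0=0$, $v_{-1}=0$ and $\hat v_{-1}=\delta^2$. Given a mask $m_t\in\{0,1\}^d$, FSAM computes

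$$g_t=\nabla f_{B_t}\Big(w_t+\rho\,\frac{m_t\odot\nabla f_{B_t}(w_t)}{\|\nabla f_{B_t}(w_t)\|}\Big),$$

$$v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t),\qquad w_{t+1}=w_t-\gamma\, g_t/\sqrt{\hat v_t}.$$

The second line is coordinatewise, and $0/0=0$. Put $\eta=\gamma/\delta$ and $\tau=\eta T$. We study

$$\mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2 .$$

**The Fisher mask.** At steps $0,T_m,2T_m,\dots$, FSAM draws a uniform set $I$ of $N$ training indices, independently of everything else. The new mask selects the $k$ largest entries of

$$\hat F=\frac1N\sum_{i\in I}\nabla f_{\xi_i}(w_t)^2 .$$

An epoch contains $R=\lceil T/T_m\rceil$ refreshes, and we put $\theta=\min\{1,NR/n\}$.

### 3.2 General Mask Rules

A *mask rule* maps the $n$ per-example gradients to a mask with $k$ ones. It may be randomized and computationally unbounded, but it does not see the shuffle.

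Suppose the inputs are i.i.d. copies of a vector $g$, and each $g_j^2$ ranges over an interval of length at most $K$. Let $F_j=\mathbb E g_j^2$. The rule is **$\alpha$-accurate** if, for every such distribution, its output $m$ satisfies

$$\mathbb E\langle m,F\rangle\ \ge\ \max_{m'\in\{0,1\}^d,\ \mathbf 1^\top m'=k}\langle m',F\rangle-\alpha kK .$$

The FSAM rule loses at most $\mathbb E\|\hat F-F\|_1\le dK/(2\sqrt N)$. It is therefore $\alpha$-accurate with

$$\alpha=\frac1{2(1-s)\sqrt N}.\tag{1}$$

### 3.3 Theoretical Analysis

**Assumption 1** (Smoothness). Every $\nabla f_\xi$ is 1-Lipschitz.

**Assumption 2** (Bounded gradient). $\|\nabla f_\xi(w)\|\le1$ for all $\xi$ and $w$.

**Assumption 3** (Bounded gap). $f(0)-\inf f\le1$.

We call such tasks *admissible*. They satisfy the assumptions of Zhong et al. with $L=\sigma=G=1$. The step-size condition of Zhong et al. becomes $\eta\le1/8$.

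**Theorem 1.** *Let the task be admissible and $\eta\le1/8$. Let $J$ be a random set of at most $\theta n$ indices. Suppose each mask $m_t$ is determined by the examples in $J$, the batches $B_0,\dots,B_t$ and auxiliary randomness, where $J$ and this randomness are jointly independent of the examples and the shuffle. Then, for an absolute constant $C$,*

$$\mathcal E\le\frac{C}{\delta^2}\Big(\frac1\tau+\frac\tau n+\rho^2+\theta^2\Big).$$

This covers FSAM, with $J$ the union of its Fisher samples. It also covers dense SAM, with $\theta=0$. The bound does not depend on $d$. All omitted proofs are in Appendix A.

## 4 Setup of the Hard Tasks

Our lower bounds hold for $n\ge n_0(s,\delta)$ and hyper-parameters satisfying

$$\eta\le\frac18,\qquad 0<\rho\le\min\Big\{1,\frac1{10\sqrt\tau}\Big\},\qquad C_0\log\frac n\rho\le\tau\le\frac n{3\log n},\tag{2}$$

where $C_0$ is a large absolute constant.

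### 4.1 Examples and Parameters

Examples are uniform on $[M]$, where

$$M\ge8n,\qquad \frac{30M}{s(1-s)}\le d\le n^3 .$$

Write $w=(x,y,z)$. The *probe* $x$ has $d_1=d-13M$ coordinates, the *record* $y$ has $M$, and the *code* $z$ has $12M$. These sizes give

$$k>13M,\qquad d_1-k\ge sd/2\ge M.\tag{3}$$

So the restriction $\bar m$ of any mask with $k$ ones to the probe has both a one and a zero.

Let $t_0=\lceil T/2\rceil$. A task is specified by a *score table* $A\in[-1,1]^{M\times d_1}$ and by *decoders* $\mathrm{Dec}_t:\{0,1\}^{d_1}\to2^{[M]}$ for $t<t_0$.

Fix a small absolute constant $\lambda\le1/2$ and set

$$a=\frac\lambda{\sqrt\tau},\qquad r=\frac{\min\{\rho,\eta a\}}{8\sqrt d},\qquad \zeta=\frac r4,\qquad r_1=\frac{\lambda r}{nM},\qquad r_2=\frac{\eta r_1}4 .$$

Let $e=d_1^{-1/2}\mathbf 1$ and $x_t=-\eta a t\,e$. Define $h_\xi\in\mathbb R^{d_1}$ by

$$h_{\xi,j}=a\sqrt{(1+\zeta A_{\xi j})/d_1},\qquad\text{so that}\qquad\|h_\xi-ae\|\le a\zeta .$$

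Choose unit vectors $c_U\in\{\pm(12M)^{-1/2}\}^{12M}$, one for each $U\subseteq[M]$, with pairwise inner products at most $1/2$. Random signs achieve this, since they fail with probability at most $4^Me^{-12M/8}<1$.

### 4.2 The Losses

Each $f_\xi$ is the sum of a clock, a family of bumps and a trap.

**The clock** is $q(\langle e,x\rangle)$. Here $q'=a$ on $[-a\tau,\infty)$, $q'=0$ on $(-\infty,-a\tau-1]$, and $q'$ is linear in between.

**The bumps.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. The bump with centre $w^\circ$, radius $\varrho$ and slope $h$ is

$$\chi\big(\|w-w^\circ\|^2/\varrho^2\big)\,\langle h,w-w^\circ\rangle .$$

Its gradient is $h$ within distance $\varrho$ of the centre, and it vanishes from distance $2\varrho$ on. We include the following bumps, for all $t<t_0$, all $\bar m\in\{0,1\}^{d_1}$ with between 1 and $k$ ones, and all $y\in\eta r_1\{0,\dots,T\}^M$.

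| Bump | Centre | Radius | Slope |
|---|---|---|---|
| Score | $(x_t,\,0,\,0)$ | $r$ | $(h_\xi-ae,\,0,\,0)$ |
| Write | $(x_t+\rho\,\bar m\odot e,\,0,\,0)$ | $r$ | $(0,\,-r_1\mathbf 1_{\mathrm{Dec}_t(\bar m)},\,0)$ |
| Encode | $(x_{t_0}+\rho\,\bar m\odot e,\,y,\,0)$ | $r_2$ | $(0,\,0,\,-\lambda r_2c_{\operatorname{supp}y})$ |

**The trap.** For $|U|\le n$, let $\kappa_U=\lambda|U|/(4n)$. Define $V_U$ and $W$ by $V_U(0)=W(0)=0$ and the following derivatives, which vanish outside the listed ranges:

- $V_U'$ interpolates linearly through $(0,0),(1,\lambda),(2,\kappa_U),(7,\kappa_U),(8,0)$.
- $W'$ interpolates linearly through $(2,0),(3,\lambda),(7,\lambda),(8,0)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0.9]$ and 1 on $[0.95,\infty)$. The trap is

$$\Psi_\xi(z)=\sum_{|U|\le n}\psi\Big(\frac{\langle c_U,z\rangle}{\|z\|}\Big)\,\big(\mathbf 1[\xi\in U]\,W-V_U\big)\big(\langle c_U,z\rangle\big),\qquad\Psi_\xi(0)=0 .$$

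Along the ray through $c_U$, every example pushes outward through $V_U$. Only the examples in $U$ push back, through $W$. They make up a fraction $|U|/M$ of the population, but at least $|U|/n$ of a training set that contains them.

## 5 Main Results

**The cost $\theta^2$ is attained by FSAM.**

**Theorem 2.** *Assume (2) and $n\ge n_0(s,\delta)$. For every $1\le N\le n$ and $T_m\ge1$, there is an admissible task with $d=\lceil240n/(s(1-s))\rceil$ on which FSAM satisfies*

$$\mathcal E\ge c\Big(\frac1\tau+\theta^2\Big)\qquad\text{and}\qquad\mathbb E\min_{3T/4\le t\le T}\|\nabla f(w_t)\|^2\ge c\,\theta^2,$$

*where $c>0$ is absolute.*

Following Zhong et al., take $\gamma=\delta\sqrt{b/T}$ and $\rho=1/\sqrt{bT}$, with $b\le\sqrt n/8$. We call this the *standard schedule*. It gives $\tau=\sqrt n$ and satisfies (2) for large $n$, so Theorems 1 and 2 match.

**Corollary 1.** *Fix $s$ and $\delta$. Under the standard schedule and for large $n$, the supremum of $\mathcal E$ for FSAM over admissible tasks of all dimensions is*

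$$\Theta\big(n^{-1/2}+\theta^2\big).$$

*It is $O(1/\sqrt{bT})$ if and only if $N\lceil T/T_m\rceil=O(n^{3/4})$.*

**No accurate mask rule does better.**

**Theorem 3.** *Assume (2), $n\ge n_0(s,\delta)$ and $d=n^3$. For every $\alpha$-accurate rule there is an admissible task with the following property. If the rule chooses $m_0$ from the gradients at $w_0$, then, however the later masks with $k$ ones are chosen,*

$$\mathcal E\ge c_s\Big(\frac1\tau+\frac1{\alpha^4n^2}\Big),$$

*where $c_s>0$ depends only on $s$.*

For the converse, apply the FSAM rule once, with $N=\lceil(2(1-s)\alpha)^{-2}\rceil$. It is $\alpha$-accurate by (1), and Theorem 1 applies with $\theta=N/n$.

**Corollary 2.** *Fix $s$ and $\delta$, and let $1/(2(1-s)\sqrt n)\le\alpha\le1$. Under the standard schedule, with the mask computed once and $n$ large,*

$$\inf_{\alpha\text{-accurate rules}}\ \ \sup_{\text{admissible tasks}}\mathcal E=\Theta\big(n^{-1/2}+\alpha^{-4}n^{-2}\big).$$

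*The FSAM rule attains this order. The rate $O(n^{-1/2})$ is achievable if and only if $\alpha=\Omega(n^{-3/8})$.*

## 6 Analysis and Discussion

### 6.1 Parameter Analysis

**The refresh interval.** We always have $\theta\ge\min\{1,N/(bT_m)\}$. So even one Fisher example every hundred steps leaves a constant worst-case floor at a fixed batch size. Keeping the rate of SAM requires $T_m=\Omega(Nn^{1/4}/b)$.

**The sparse ratio.** The constant in Theorem 2 does not depend on $s$. Changing the sparsity changes only the dimension and sample size from which the bound applies.

**The radius.** For $\tau=\sqrt n$, condition (2) allows every radius from $e^{-c\sqrt n}$ to $n^{-1/4}/10$. The lower end is sharp up to the constant in the exponent, at least for $\delta=1$.

Indeed, in that case $\hat v_t\equiv1$. Let $w_t'$ be the run with $\rho=0$ on the same batches. Smoothness gives

$$\|w_{t+1}-w_{t+1}'\|\le(1+\eta)\|w_t-w'_t\|+\eta\rho,$$

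so $\|w_t-w_t'\|\le\rho e^\tau$. Applying Theorem 1 to $w'_t$ gives $\mathcal E=O(1/\tau+\tau/n+\rho^2e^{2\tau})$ for arbitrary masks.

### 6.2 Low-resource Scenarios

On a small corpus it is natural to estimate the Fisher information from the whole training set. Then $\theta=1$ after a single refresh. Theorem 2 shows that the worst-case population gradient remains of constant order, while dense SAM has $\mathcal E=O(n^{-1/2})$ on every admissible task under the standard schedule.

### 6.3 Can the Rate Be Restored?

It can, by changing where the Fisher examples come from. Theorem 1 covers two changes that add no gradient computations.

- Reusing one Fisher sample at all refreshes gives $\theta=N/n$, for any interval.
- Drawing Fisher examples only from batches already reached gives $\theta=0$.

The second change uses the shuffle, which is why Theorem 3 does not apply to it. We claim only convergence for these variants, and not that their later masks are accurate.

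## 7 Conclusion

We determined how far the mask-independent rate of FSAM extends to the population loss over one epoch. On admissible tasks, it survives up to order $n^{3/4}$ Fisher examples. Beyond that, the worst-case error has the order of the squared fraction of the training set that the masks read. Among rules that ignore the shuffle, the empirical Fisher mask already gives the optimal trade-off between accuracy and this error.

## Limitations

The hard tasks are artificial and nonconvex, and they depend on $n$ and the hyper-parameters. They rule out stronger theorems under the stated assumptions, but they do not show that language models behave this way. We measure population stationarity rather than test accuracy. We treat one shuffled epoch without first-order momentum. Theorem 1 uses a Euclidean gradient bound, which is stronger than the coordinatewise bound of Zhong et al.

## A Appendix: Missing Proofs

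### A.1 Lemmas on the Hard Tasks

Below, $C$ denotes absolute constants. Condition (2) gives $\tau\ge3$, $T\ge24$ and $\eta\ge1/n$. We take $n\ge\delta^{-2}$.

**Lemma 1.** *For a small enough absolute $\lambda$, every task of Section 4 is admissible.*

*Proof.* The clock has gradient norm and smoothness at most $a\le\lambda$. Also $q(0)-\inf q\le a^2\tau+a\le2\lambda$.

Next consider the points $x_t+\rho\,\bar m\odot e$, allowing $\bar m=0$. Two of them with the same $t$ and different masks differ by $\rho/\sqrt{d_1}$ in some coordinate. If their times differ, take a coordinate where the later mask is zero. There they differ by at least $\eta a/\sqrt{d_1}$. So these points are at least $8r$ apart. Encode bumps with the same probe have centres at least $4r_2$ apart. Hence the supports of all bumps have disjoint interiors.

Every bump has $\|h\|\le\lambda\varrho$ and $\varrho\le1$. Its value, gradient and Hessian are therefore bounded by $C\lambda$, and the same holds for their sum.

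Finally, the vectors $c_U$ are at least $60^\circ$ apart and $\arccos0.9<30^\circ$. So the summands of the trap live on cones that meet only at 0. The function $H=\mathbf 1[\xi\in U]W-V_U$ satisfies

$$|H(p)|\le\lambda\min\{p^2,8\},\qquad|H'(p)|\le\lambda\min\{p,1\}\qquad(p\ge0),$$

and $H'$ is $2\lambda$-Lipschitz. The angular factor has gradient at most $C/\|z\|$ and Hessian at most $C/\|z\|^2$. By the product rule, $|\Psi_\xi|\le C\lambda$ and $\|\nabla\Psi_\xi\|\le C\lambda\min\{\|z\|,1\}$. The gradient is locally $C\lambda$-Lipschitz away from 0 and continuous at 0, so it is globally $C\lambda$-Lipschitz.

Adding the three parts and taking $\lambda$ small proves the lemma. ∎

For a run of the algorithm, define the *decoded set*

$$U=\bigcup_{t<t_0}\mathrm{Dec}_t(\bar m_t).$$

Let $\phi_t^U$ be the fraction of $B_t$ whose examples lie in $U$.

**Lemma 2.** *The following hold for any sequence of masks with $k$ ones.*

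*(a) For $t<t_0$ and every $\xi$, we have $\nabla f_\xi(w_t)=(h_\xi,0,0)$.*

*(b) If $|U|\le n$, then $w_t=(x_t,y_{t_0},p_tc_U)$ for $t_0<t\le T$, and this point lies outside all bumps. Here $p_{t_0+1}=\eta\lambda r_2$, all $p_t$ are positive, and*

$$p_{t+1}=p_t+\eta\big(V_U'(\tilde p_t)-\phi^U_tW'(\tilde p_t)\big)\quad\text{for some }\tilde p_t\in[0.9p_t,\,1.1p_t].\tag{4}$$

*Proof.* Every $g_t$ computed below has entries at most $n^{-1/2}\le\delta$ in absolute value. Inductively, $\hat v_t=\delta^2$ and $w_{t+1}=w_t-\eta g_t$.

*Writing.* We show by induction that, for $t\le t_0$,

$$w_t=(x_t,y_t,0),\qquad y_t=\eta r_1\sum_{t'<t}\mathbf 1_{\mathrm{Dec}_{t'}(\bar m_{t'})}.$$

Let $t<t_0$. Since $\|y_t\|\le r_1nM\le r/2$, the point $w_t$ is within $r$ of the centre of the score bump. The trap has zero gradient at $z=0$. This gives (a).

The normalized batch gradient is then within $2\zeta=r/2$ of $(e,0,0)$, and has no $y$ or $z$ part. Also $\bar m_t\ne0$ by (3). So the perturbed point is within $r$ of the centre of the write bump for $(t,\bar m_t)$. Thus $g_t=(ae,-r_1\mathbf 1_{\mathrm{Dec}_t(\bar m_t)},0)$, which completes the induction.

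*Encoding.* The point $w_{t_0}$ lies outside all bumps, so its batch gradient is $(ae,0,0)$. The perturbed point is exactly the centre of an encode bump, and $\operatorname{supp}y_{t_0}=U$. Hence $w_{t_0+1}$ has the stated form.

*Moving along the ray.* Let $t>t_0$. Take a probe coordinate where $\bar m_t$ is zero. In that coordinate, both $w_t$ and its perturbation are at least $\eta a/\sqrt{d_1}\ge8r$ below every centre. So both lie outside all bumps. For $w_T$, any probe coordinate shows the same.

The batch gradient at $w_t$ has probe part $ae$ and a code part of norm at most $\lambda p_t$. The code is therefore perturbed by at most

$$\rho\lambda p_t/a=\rho\sqrt\tau\,p_t\le p_t/10 .$$

The perturbed code $\tilde z$ has cosine greater than $0.99$ with $c_U$, so the angular factor equals 1 near it. With $\tilde p_t=\langle c_U,\tilde z\rangle$, we get

$$g_t=\big(ae,\ 0,\ (\phi_t^UW'-V_U')(\tilde p_t)\,c_U\big).$$

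This is (4). Each step has size at most $1/8$, and a decrease requires $\tilde p_t>2$, hence $p_t>1.8$. So $p_{t+1}>0$. ∎

We write $U\subseteq S$ when every element of $U$ occurs in the training set.

**Lemma 3.** *Suppose $(S,U)$ is independent of the shuffle, and let $\ell=\mathbb E\big[|U|\,\mathbf 1\{U\subseteq S\}\big]/n$. Then, for an absolute $c>0$,*

$$\mathbb E\min_{3T/4\le t\le T}\|\nabla f(w_t)\|^2\ge c\,\ell^2\qquad\text{and}\qquad\mathcal E\ge c\,(1/\tau+\ell^2).$$

*Proof.* Condition on $(S,U)$ with $\emptyset\ne U\subseteq S$, and put $\vartheta=|U|/n$.

*The code grows.* While $p_t<1$, equation (4) gives $p_{t+1}\ge(1+0.9\eta\lambda)p_t\ge e^{\eta\lambda/2}p_t$. The definitions of the scales give $\log(1/p_{t_0+1})\le C\log(n/\rho)$. For $C_0$ large, $p_t$ therefore reaches 1 within $T/8+1$ steps, and so by time $3T/4$. It never returns below 1, because it decreases only above $1.8$, and then by at most $1/8$.

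*The code is trapped.* If $p_t\in[4,6]$, then $\tilde p_t\in[3,7]$, and

$$p_{t+1}-p_t=\eta\lambda\,(\vartheta/4-\phi_t^U).$$

To exceed 6, the sequence must make some $j$ consecutive steps from points of $[4,6]$ with total increment greater than 1. This forces two things:

- $\eta\vartheta j/4>1$, that is, $\vartheta bj>4n/\tau$;
- fewer than $\vartheta bj/4$ of the $bj$ examples in these batches lie in $U$.

For a fixed window of steps, that count $X$ is hypergeometric with mean at least $\vartheta bj$. The Chernoff bound $\Pr(X\le\mathbb EX/4)\le e^{-9\mathbb EX/32}$ holds for sampling without replacement (Hoeffding, 1963, Theorem 4). So each window has probability at most $e^{-n/\tau}\le n^{-3}$. There are at most $n^2$ windows. With probability at least $1/2$, we therefore have $p_t\in[1,6]$ for all $3T/4\le t\le T$.

*The population gradient stays large.* For $p_t\in[1,6]$, its component along $(0,0,-c_U)$ is

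$$V_U'(p_t)-\frac{|U|}MW'(p_t)\ \ge\ \frac{\lambda\vartheta}4-\frac{\lambda\vartheta}8=\frac{\lambda\vartheta}8 .$$

Averaging over $(S,U)$ and applying Jensen's inequality gives the first claim.

At least $T/5$ of the steps $t<T$ satisfy $t\ge3T/4$, so $\mathcal E$ is also at least a constant times $\ell^2$. Finally, Lemma 2(a) gives $\|\nabla f(w_t)\|\ge a/2$ for $t<t_0$, so $\mathcal E\ge\lambda^2/(8\tau)$. Averaging these two bounds gives the second claim. ∎

**Lemma 4.** *Let $M=n^2$, $d=n^3$ and $n\ge n_0(s)$. There are $\alpha_s,c_s>0$ such that the following holds for every $\alpha$-accurate rule with $\alpha\le\alpha_s$. For some table $A$ and decoder $\mathrm{Dec}$, the mask $m$ returned on $((h_{\xi_i},0,0))_{i\le n}$ satisfies*

$$\mathbb E\big[|\mathrm{Dec}(\bar m)|\ \mathbf 1\{\mathrm{Dec}(\bar m)\subseteq S\}\big]\ge c_s/\alpha^2 .$$

*Proof.* Let $k'=\min\{k,d_1-k\}$. By (3), $k'\ge s(1-s)d/2$. Define $\beta$ by $\sqrt\beta=k'/(24\alpha k)$, so that $\beta\ge1$ for small $\alpha_s$.

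Draw independent $\mu_j$ with $(1+\mu_j)/2\sim\mathrm{Beta}(\beta,\beta)$. Given $\mu$, draw independent signs $A_{\xi j}$ with mean $\mu_j$. Put

$$Q_\xi(\bar m)=\frac1{d_1}\sum_j\bar m_j(A_{\xi j}-\mu_j),\qquad\mathrm{Dec}(\bar m)=\{\xi:Q_\xi(\bar m)>1/n\}.$$

It suffices to prove the bound on average over $(\mu,A)$. The examples $\xi_1,\dots,\xi_n$ are distinct with probability at least $1/2$, and we condition on any such values. Given $\mu$, the inputs of the rule are then i.i.d. Write $Q_i=Q_{\xi_i}(\bar m)$.

*Accuracy.* The squared probe entries are $(a^2/d_1)(1+\zeta A_{\xi j})$, and all other entries are zero. Accuracy with $K=2\zeta a^2/d_1$, together with $\mathbf 1^\top\bar m\le k$, gives

$$\mathbb E\langle\bar m,\mu\rangle\ge\mathbb E[\text{sum of the $k$ largest }\mu_j]-2\alpha k .$$

We have $\mathbb E\mu_j^2=1/(2\beta+1)$ and $\mathbb E\mu_j^4\le3(\mathbb E\mu_j^2)^2$. Hölder's inequality then gives $\mathbb E|\mu_j|\ge1/(3\sqrt\beta)$. Hence

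$$\mathbb E\max(\mu_1,\mu_2)=\tfrac12\mathbb E|\mu_1-\mu_2|\ge1/(6\sqrt\beta).$$

Select the larger member of each of $k'$ disjoint pairs, and $k-k'$ other fixed coordinates. This shows that the expected top-$k$ sum is at least $k'/(6\sqrt\beta)$. So $\mathbb E\langle\bar m,\mu\rangle\ge k'/(12\sqrt\beta)$.

*Correlation.* The posterior mean of $\mu_j$ given the inputs is $\sum_iA_{\xi_ij}/(n+2\beta)$. Given the inputs, the mask is independent of $\mu$. Therefore

$$\mathbb E\sum_iQ_i=\frac{2\beta}{d_1}\,\mathbb E\langle\bar m,\mu\rangle\ge\frac{k'^2}{144\,\alpha kd_1}\ge\frac{c'_s}\alpha .$$

*The correlation is spread over many examples.* Let $Z$ have entries $A_{\xi_ij}-\mu_j$. Then $\sum_iQ_i^2\le\|ZZ^\top/d_1\|_{\rm op}$. The diagonal entries of this matrix are at most 4. Its other entries have second moment at most $1/d_1$. Bounding the off-diagonal part by its Frobenius norm gives $\mathbb E\sum_iQ_i^2\le4+n/\sqrt{d_1}\le5$.

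Let $Y$ be the number of $i$ with $Q_i>1/n$. By Cauchy–Schwarz,

$$c_s'/\alpha\le\mathbb E\sum_iQ_i\le1+\sqrt{5\,\mathbb EY}.$$

So $\mathbb EY\ge c_s'^2/(20\alpha^2)$ for small $\alpha_s$.

*Other examples are rarely decoded.* Given $\mu$, a row of $A$ outside the training set is independent of the mask. By Hoeffding's inequality it is decoded with probability at most $e^{-d_1/(2n^2)}\le e^{-n/4}$. The conditional expectation we need is thus at least $\mathbb EY-nMe^{-n/4}\ge\mathbb EY-1$. Decreasing $\alpha_s$ if necessary proves the lemma. ∎

### A.2 Proof of Theorem 1

We follow the usual descent argument for this update, as in Zhong et al. (2022), with two changes. We separate the examples in $J$, and we control the changing preconditioner without a factor of $d$.

**Conditioning.** Let $\mathbb E_t$ condition on $J$, its examples, the auxiliary randomness, and the indices and examples of $B_0,\dots,B_{t-1}$. These determine $w_t$ and $\hat v_{t-1}$. Under this conditioning, $B_t$ is uniform among the unused indices, and the unused examples outside $J$ are fresh i.i.d. draws.

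Let $\phi_t=|B_t\cap J|/b$ and $\omega_t=\mathbb E_t\phi_t$. Then $\omega_t$ is the fraction of unused indices that lie in $J$. Given $J$, both are means of samples without replacement, of sizes $b$ and $b(T-t)$. Hence

$$\mathbb E\phi_t^2\le\theta^2+\frac1b,\qquad\frac1T\sum_t\mathbb E\omega_t^2\le\theta^2+\frac{1+\log T}n\le\theta^2+\frac1\tau+\frac\tau n.\tag{5}$$

**The noise.** Write $\nabla_t=\nabla f(w_t)$ and $g_t=\nabla_t+\nu_t$. Split $\nu_t=\nu_t'+\nu_t''$, where

$$\nu_t'=\frac1b\sum_{i\in B_t\setminus J}\big(\nabla f_{\xi_i}(w_t)-\nabla_t\big),\qquad\|\nu_t''\|\le\rho+2\phi_t .$$

Let $\sigma_j^2(w)$ be the variance of $\partial_jf_\xi(w)$. Then $\mathbb E_t\nu'_t=0$ and $\mathbb E_t(\nu'_{t,j})^2\le\sigma_j^2(w_t)/b$. The vector $\sigma(w)$ has norm at most 1 and is 1-Lipschitz in $w$. Consequently,

$$\sum_j|\sigma_j^2(w)-\sigma_j^2(w')|\le2\|w-w'\|,\qquad\mathbb E\|\nu_t\|^2\le\frac{15}b+3\rho^2+12\theta^2.\tag{6}$$

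**The preconditioner.** The entries of $P_t=\hat v_t^{-1/2}$ lie in $[1,1/\delta]$ and are nonincreasing in $t$. Put

$$\Gamma_t=\mathbb E_t[P_t\odot\nu_t']=-\mathbb E_t[(P_{t-1}-P_t)\odot\nu_t'].$$

Cauchy–Schwarz in each coordinate gives

$$\|\Gamma_t\|^2\le\frac1{\delta b}\,\mathbb E_t\sum_j(P_{t-1,j}-P_{t,j})\,\sigma_j^2(w_t).$$

Sum by parts, using (6) and $\|w_{t+1}-w_t\|\le\eta$. On every run,

$$\sum_t\sum_j(P_{t-1,j}-P_{t,j})\,\sigma_j^2(w_t)\le\frac{1+2\tau}\delta .$$

Therefore

$$\frac1T\sum_t\mathbb E\|\Gamma_t\|^2\le\frac{1+2\tau}{\delta^2n}.\tag{7}$$

**Descent.** We have $\|P_t\odot g_t\|^2\le\frac2\delta\langle\nabla_t,P_t\odot\nabla_t\rangle+\frac2{\delta^2}\|\nu_t\|^2$. By smoothness and $\eta\le1/8$,

$$f(w_{t+1})\le f(w_t)-\tfrac78\gamma\|\nabla_t\|^2-\gamma\langle\nabla_t,P_t\odot\nu_t\rangle+\eta^2\|\nu_t\|^2 .$$

Moreover,

$$-\mathbb E_t\langle\nabla_t,P_t\odot\nu_t\rangle\le\|\nabla_t\|\Big(\|\Gamma_t\|+\frac{\rho+2\omega_t}\delta\Big)\le\frac38\|\nabla_t\|^2+2\|\Gamma_t\|^2+\frac{2\rho^2+8\omega_t^2}{\delta^2}.$$

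Sum over $t$, use Assumption 3, and divide by $\gamma T/2=\delta\tau/2$. This gives

$$\mathcal E\le\frac2{\delta\tau}+\frac1T\sum_t\mathbb E\Big[4\|\Gamma_t\|^2+\frac{4\rho^2+16\omega_t^2}{\delta^2}+\frac{2\eta}\delta\|\nu_t\|^2\Big].$$

Substituting (5)–(7), with $\eta/b=\tau/n$ and $1/n\le1/\tau$, proves the theorem. ∎

### A.3 Proof of Theorem 2

Take $M=8n$. Give each example its own probe coordinate, as a rare token would have:

$$A_{\xi j}=\mathbf 1[j=\xi]\quad(j\le M),\qquad A_{\xi j}=\frac1{2N}\quad(M<j\le d_1).$$

Let $\mathrm{Dec}_t(\bar m)=\operatorname{supp}(\bar m)\cap[M]$.

By Lemma 2(a), at a refresh before $t_0$ the Fisher scores fall into four strictly ordered groups. From largest to smallest, they are:

1. the coordinates of the sampled examples;
2. the probe coordinates $j>M$;
3. the remaining probe coordinates;
4. the record and the code.

By (3), the first group has at most $n<k$ members and the second has at least $k$. So the decoder returns exactly the examples in the Fisher sample, under any tie-breaking rule. Thus $U\subseteq S$, and $(S,U)$ is independent of the shuffle.

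At least $R/2$ refreshes occur before $t_0$. Each training index is therefore sampled with probability at least $1-e^{-NR/(2n)}\ge\theta/3$. Any $j\le n$ indices carry, in expectation, at least $j-\binom j2/M\ge15j/16$ distinct examples. Hence $\mathbb E|U|\ge\theta n/4$. Lemmas 1 and 3 finish the proof. ∎

### A.4 Proof of Theorem 3

Take $M=n^2$. If $\alpha\le\alpha_s$, use the table from Lemma 4. Let $\mathrm{Dec}_0$ be its decoder, and let $\mathrm{Dec}_t=\emptyset$ for $t>0$.

By Lemma 2(a), the rule receives the inputs considered in Lemma 4. The set $U=\mathrm{Dec}_0(\bar m_0)$ depends only on $S$ and the randomness of the rule. So $(S,U)$ is independent of the shuffle, and Lemma 3 applies with $\ell\ge c_s/(\alpha^2n)$.

If $\alpha>\alpha_s$, take any table and empty decoders. Lemma 3 gives $\mathcal E\ge c/\tau$. This suffices because $\alpha^{-4}n^{-2}\le\alpha_s^{-4}/\tau$.

In both cases the task is admissible by Lemma 1. ∎
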